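# Prediction Errors in Communication-Free Voltage Control: A Sharp $2n/\log_2 n$ Law for Linearized Line Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters in a distribution system often have to regulate voltage under time-varying net load without communicating. Load predictions remove part of the variation, and the rest is left to local feedback. Existing guarantees bound the effect of this remainder for particular control laws, but do not say how small it can be made.

We answer this question for line feeders in the LinDistFlow model. Prediction errors are unmetered, and their size is the voltage change they cause in one step. On a line of $n$ buses with arbitrary impedances, the optimal peak gain over all deterministic local controllers, including nonlinear and adaptive ones, is $(2+o(1))\,n/\log_2 n$. Two-way communication between neighbors gives gain one. The lower bound holds on every radial network with its depth in place of $n$. The matching controller signals through the voltages. It assumes known reactances and prediction coefficients, a known error bound, a common clock, and no reactive power limits. For independent standard Gaussian errors on a uniform line, the optimal mean-square deviation is $\Theta(n/\log n)$.

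## I. Introduction

Solar generation, vehicle charging and computing loads move distribution voltages faster than mechanical regulators can follow. Inverters can respond in time by adjusting reactive power. Since most feeders lack real-time communication, much work has gone into local control laws, including droop, incremental and accelerated designs [2]–[4].

These laws are usually analyzed with the load held fixed. Cui, Xie, Low, Wierman and Zhang [1] drop this assumption. They express the predictable change of the net load through local basis functions, adapt the coefficients online, and study input-to-state stability with respect to the remaining error. Dong and Cui [5] tune linear gains from local data and prove a disturbance bound that grows with the condition number of the reactance matrix. Such bounds do not tell whether poor scaling comes from the control law or from the absence of communication.

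Known impossibility results for voltage control concern the equilibria of restricted classes of local rules [6], [7]. Dynamic scaling limits are known for consensus networks and vehicle strings [8], [9], where an actuator acts on its own subsystem. On a feeder, every injection moves all voltages at once, so inverters can use their actions as messages. Such signaling makes decentralized optimal control hard even with two controllers [10]–[12], and it has been used to carry data in microgrids [13]. A limit on all local controllers has to account for it. This leads to our question: *how much must a controller without communication amplify prediction errors, and which controller attains this limit?*

The main observation is that a feeder acts as a single scalar channel. If a local controller keeps all voltages small, then the voltage at the end of the feeder must encode the prediction errors along its whole length. Our contributions are as follows.

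1. On every linearized radial network of depth $D$, every deterministic local controller has peak gain at least $(2-o(1))D/\log_2 D$ from unmetered errors. Relaying all voltage measurements toward the substation does not help. A version of the bound applies when only some buses are unmetered.
2. Given the model, the error bound, a common clock and unlimited reactive power, we construct a local controller that attains this bound on every line, including the constant. On branched networks satisfying a mild reactance condition, a variant has gain $O(n/\log n)$.
3. On uniform lines with independent standard Gaussian errors, the optimal mean-square deviation has order $n/\log n$.

The lower bound follows the pattern of data-rate theorems [14], [15], although our problem has no rate constraint and no quantizer. The volume bounds in that literature charge about $(\log_2 e)/\gamma$ bits per step for holding an integrator with unit disturbances within $\pm\gamma$. The sharp constant requires $2/\gamma$, which we obtain by replacing volume with a different functional.

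Section II states the model and the main theorem. Section III proves the lower bound, and Section IV designs the controllers. Section V evaluates the bounds on examples, and Section VI concludes.

## II. Model and Problem Formulation

### A. Notation

The network is a tree with substation $0$ and buses $1,\dots,n$. Bus $j$ has parent $\mathrm{pa}(j)$, and the line between them has resistance $r_j>0$ and reactance $x_j>0$. The set $\mathcal T_j$ consists of $j$ and its descendants. The depth $D$ is the largest number of lines on a path from the substation. A *line feeder* has $\mathrm{pa}(j)=j-1$, and it is *uniform* if all its lines are identical.

Vectors and matrices are bold, $\mathbf e_j$ is a unit vector, and $\operatorname{sgn}(0)=1$. Constants in asymptotic notation are absolute.

### B. Model

In the LinDistFlow model [16], [2], $R_{ij}$ and $X_{ij}$ are the total resistance and reactance shared by the paths from the substation to $i$ and to $j$. Following [1], the voltage deviation $\mathbf v$ obeys

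$$\mathbf v(t+1)=\mathbf v(t)-\mathbf X\big(\mathbf u(t)-\hat{\boldsymbol\phi}(t)^\top\mathbf a\big)+\boldsymbol\delta(t).$$

Here $\mathbf u$ is the decrease in reactive power, $\hat{\boldsymbol\phi}$ contains the basis functions, $\mathbf a$ contains their coefficients, and $\boldsymbol\delta$ is the prediction error in voltage units.

We fix the basis functions and give every bus their entire future, the true $\mathbf a$, and the network model. This can only strengthen a lower bound. The predicted term can then be absorbed into $\mathbf u$. Starting at the reference voltage, we have

$$\mathbf v(t+1)=\mathbf v(t)-\mathbf X\mathbf u(t)+\boldsymbol\delta(t),\qquad \mathbf v(0)=\mathbf 0. \tag{1}$$

Let $\mathbf q(t)=-\sum_{s<t}\mathbf u(s)$, and let $\mathbf p(t)=\mathbf R^{-1}\sum_{s<t}\boldsymbol\delta(s)$ be the unpredicted active injection. Then $\mathbf v=\mathbf R\mathbf p+\mathbf X\mathbf q$. Equivalently, with $v_0=0$,

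$$v_j-v_{\mathrm{pa}(j)}=r_j\sum_{l\in\mathcal T_j}p_l+x_j\sum_{l\in\mathcal T_j}q_l. \tag{2}$$

A controller is *local* if each $u_i(t)$ is a function of $t$ and $v_i(0),\dots,v_i(t)$. The functions are arbitrary and need not be continuous. Measurements are exact and reactive power is unconstrained. For fixed basis functions, this class contains the adaptive law of [1] under every tuning.

The lower bounds in Section III hold for a larger class. In a *reporting* controller, $u_i(t)$ may depend on the voltage histories of all buses in $\mathcal T_i$. This models unlimited one-way communication toward the substation.

### C. Optimal voltage control

Voltage limits apply at every bus and every time, so we define the gain of a controller as

$$\gamma=\sup\big\{\|\mathbf v(t)\|_\infty:\ t\ge0,\ \ \|\boldsymbol\delta(s)\|_\infty\le1\text{ for all }s\big\}.$$

Let $\gamma^*$ be its infimum over local controllers. By scaling, $\gamma^*\bar\delta$ is the best achievable voltage bound when errors are bounded by a known $\bar\delta$.

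The matrix $\mathbf X^{-1}$ is the grounded Laplacian of the tree with weights $1/x_j$, a fact widely used in distributed voltage control [17]. If neighbors exchange their voltages, they can apply $\mathbf u=\mathbf X^{-1}\mathbf v$. This gives $\mathbf v(t+1)=\boldsymbol\delta(t)$ and the smallest possible gain, one. Thus $\gamma^*$ is also the factor lost by not communicating.

**Theorem 1 (Optimal gain).** *For arbitrary positive resistances and reactances, the following hold.*

*(a) On every radial network of depth $D\ge2$,*
$$\gamma^*\ge\Big(2-O\Big(\frac1{\log D}\Big)\Big)\frac{D}{\log_2D}.$$

*(b) On line feeders, as $n\to\infty$,*
$$\gamma^*=\Big(2+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac{n}{\log_2n}.$$

*(c) On every radial network in which $X_{jj}\le\sqrt n\,X_{ii}$ whenever $i=\mathrm{pa}(j)\ne0$, we have $\gamma^*=O(n/\log n)$.*

Part (a) is proved in Section III, and the upper bounds are proved in Section IV.

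## III. Limits on Correcting Prediction Errors

We first show what the voltage at one bus determines. We then measure how quickly prediction errors create uncertainty, and compare the two.

### A. The end-of-feeder voltage

The next lemma applies the backward sweep of radial power flow [16] to the closed loop.

**Lemma 1.** *Fix a reporting controller, a bus $k$ and a bus $d\in\mathcal T_k$. Suppose two runs on $[0,t]$ have the same $v_d$, and the same $p_j$ for all $j\in\mathcal T_k\setminus\{k\}$. Then on $[0,t]$,*

$$v_{\mathrm{pa}(k)}-v'_{\mathrm{pa}(k)}=-r_k\,(p_k-p_k'). \tag{3}$$

The controller does not appear in (3). It removes no part of this difference unless the two runs look different at bus $d$.

*Proof.* We show by induction on time that the voltages and reactive injections in $\mathcal T_k$ agree. Suppose the voltages agree before time $s$. Controllers in $\mathcal T_k$ use only those voltages, so $q_j(s)=q_j'(s)$ for all $j\in\mathcal T_k$. By (2), the drops across all lines inside $\mathcal T_k$ agree at time $s$. Since $v_d(s)$ agrees, so do all voltages in $\mathcal T_k$. This completes the induction, and subtracting (2) at $j=k$ gives (3). ∎

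A real-valued voltage could carry unlimited information, but a small error upstream prevents this. Let $d\in\mathcal T_h$. Adding $\eta(t)/R_{hh}$ to the increment of $p_h$ adds $\eta(t)$ to $\delta_d(t)$. For any $\sigma>0$, there is therefore a unique $\eta(t)\in(-\sigma,\sigma]$ that makes

$$v_d(t+1)\in2\sigma\mathbb Z. \tag{4}$$

We call this *rounding* $v_d$. If $|v_d|\le\gamma$, each rounded sample takes at most $1+\gamma/\sigma$ values.

**Proposition 1 (Prediction horizon).** *Let $1,\dots,D$ be a path from the substation. For each $j=2,\dots,D$, fix two trajectories $p_j^\pm$ with $r_j|p_j^+(T)-p_j^-(T)|>2\gamma$. Suppose a reporting controller keeps $\|\mathbf v\|_\infty\le\gamma$ on $[0,T]$ for every combination of these trajectories and every $p_1$ with increments at most $\sigma/r_1$ in magnitude, with $\mathbf p=\mathbf 0$ off the path. Then*

$$T\log_2(1+\gamma/\sigma)\ge D-1.$$

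*Proof.* Use $p_1$ to round $v_D$ in each of the $2^{D-1}$ combinations. If two gave the same $v_D$ on $[0,T]$, Lemma 1 at the last bus where they differ would give a voltage difference above $2\gamma$. Hence $2^{D-1}\le(1+\gamma/\sigma)^T$. ∎

Thus errors of this size cannot all be corrected if they can develop independently within about $D/\log_2(1+\gamma/\sigma)$ steps. Predictions have to be accurate over that horizon.

### B. Lower bound on the gain

We now allow some buses to meter their own injections. Let $\mathcal H=\{h_1,\dots,h_{m+1}\}$ be unmetered buses lying in this order on a path from the substation. We only use errors for which $\mathbf p$ is supported on $\mathcal H$, so load meters at other buses reveal nothing. Let $\rho_i$ be the resistance between $h_i$ and $h_{i+1}$, with $h_0=0$, and set

$$\theta_i=\frac{r_{h_{i+1}}}{\rho_i}\in(0,1],\qquad \ell=\sum_{i=1}^m\theta_i .$$

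**Theorem 2.** *Suppose a reporting controller keeps $\|\mathbf v(t)\|_\infty\le\gamma$ for all $t$ whenever $\sup_s\|\boldsymbol\delta(s)\|_\infty\le1$ and $\mathbf p$ is supported on $\mathcal H$. Then for every $\sigma\in(0,1)$,*

$$\Big(\gamma+\frac12\Big)\log_2\Big(1+\frac\gamma\sigma\Big)\ge2(1-\sigma)\,\ell. \tag{5}$$

For $\ell\ge3$, take $\sigma=1/\log_2\ell$. Either $\gamma\ge2\ell/\log_2\ell$, or $\gamma/\sigma\le2\ell$ and (5) gives

$$\gamma\ge\frac{2(1-1/\log_2\ell)\,\ell}{\log_2(1+2\ell)}-\frac12 .$$

Taking $\mathcal H$ to be a longest path gives $\ell=D-1$, which proves Theorem 1(a).

**Remark 1 (Metered loads).** Some injections must be unmetered for such a bound to hold. If $\mathbf R=\alpha\mathbf X$ and every bus measures $p_i$, the law $q_i(t+1)=-\alpha p_i(t)$ has gain one. Metering every second bus of a uniform line, however, leaves $\ell=n/4-O(1)$ and does not change the order of the bound.

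### C. Growth of uncertainty

The proof of Theorem 2 needs a measure of uncertainty that grows by a fixed factor in each step. Fix an integer $W\ge1$ and let

$$\psi(k)=0\quad(k\le0),\qquad \psi(k)=4^{\min(k/W,\,1)}\quad(k\ge1).$$

Call a nonnegative measure $\nu$ on $\mathbb Z$ *admissible* if $\nu(I)\le\psi(|I|)$ for every finite interval $I$, where $|I|$ is its cardinality. For finitely supported $f\ge0$, define

$$\|f\|_W=\sup_{\nu\text{ admissible}}\sum_zf(z)\nu(z),\qquad f^+(z)=\max_{|z'-z|\le1}f(z').$$

The functional $\|\cdot\|_W$ is monotone, positively homogeneous and subadditive. It satisfies $\max f\le\|f\|_W\le4\max f$.

**Lemma 2.** *If $f^+$ is supported on $W$ consecutive integers, then $\|f^+\|_W\ge4^{2/W}\|f\|_W$.*

*Proof.* We first check that $\psi(k+l)\le\psi(k)+\psi(l)$ for all integers $k,l$. This is clear if either is at most $0$ or at least $W$. Otherwise, the inequality of arithmetic and geometric means gives

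$$\psi(k)+\psi(l)\ge\sqrt{4\cdot4^{(k+l)/W}}\ge\min\{4,\,4^{(k+l)/W}\}=\psi(k+l).$$

Assume $f\ne0$. Then $f$ is supported on an interval $J$ with $|J|\le W-2$. It suffices to consider admissible $\nu$ supported on $J$. Put $\mu=4^{2/W}\nu$ and $F(z)=\mu((-\infty,z])$. Every interval $I$ has $|I\cap J|+2\le W$, so $\mu(I)\le\psi(|I\cap J|+2)$. Hence

$$F(a)-F(b)\le\psi(a-b+2)\qquad\text{for all integers }a,b. \tag{6}$$

Define

$$G(z)=\min_{j\in\mathbb Z}\big[F(j+1)+\psi(z-j)\big].$$

The minimum exists because $F$ and $\psi$ take finitely many values. Since $\psi$ is nondecreasing and subadditive, $G$ is nondecreasing and $G(z+k)-G(z)\le\psi(k)$. Moreover,

$$F(z-1)\le G(z)\le F(z+1). \tag{7}$$

The right inequality follows by taking $j=z$. The left one is (6) with $a=z-1$ and $b=j+1$. Therefore $G$ is the distribution function of an admissible measure with the same total mass $M$ as $\mu$.

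For $0<s\le M$, let $Q_F(s)=\min\{z:F(z)\ge s\}$, and define $Q_G$ in the same way. By (7), $|Q_F-Q_G|\le1$. Thus

$$\|f^+\|_W\ge\int_0^Mf^+(Q_G(s))\,ds\ge\int_0^Mf(Q_F(s))\,ds=4^{2/W}\sum_zf(z)\nu(z).$$

Taking the supremum over $\nu$ finishes the proof. ∎

We nest this functional in the order of the backward sweep. A *walk* of length $t$ is an integer sequence $z(0)=0,z(1),\dots,z(t)$ with steps in $\{-1,0,1\}$. Let $S$ be a set of $m$-tuples of walks of length $t$. Write $S^+$ for the set of all one-step extensions of its members. Write $S_\omega$ for the set of $(m-1)$-tuples that lie in $S$ when the walk $\omega$ is appended as the last coordinate.

Fix positive integers $W_1,\dots,W_m$. Let $\Psi_0$ equal $1$ on a nonempty set and $0$ on the empty set, and define

$$\Psi_m(S)=\|f_S\|_{W_m},\qquad f_S(z)=\max_{\omega:\ \omega(t)=z}\Psi_{m-1}(S_\omega),$$

where an empty maximum is zero. Call $S$ *thin* if, for every $i$, any two members with the same walks in coordinates $i+1,\dots,m$ satisfy $|z_i(t)-z_i'(t)|\le W_i-1$.

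**Lemma 3.** *Let $\Lambda_m=\prod_{i\le m}4^{2/W_i}$.*

*(a) If $S$ is nonempty, then $1\le\Psi_m(S)\le4^m$.*

*(b) $\Psi_m(S\cup S')\le\Psi_m(S)+\Psi_m(S')$.*

*(c) If $S^+$ is thin, then $\Psi_m(S^+)\ge\Lambda_m\Psi_m(S)$.*

*Proof.* We use induction on $m$, the case $m=0$ being immediate. Part (a) follows from $\max f\le\|f\|_W\le4\max f$. For (b), the induction hypothesis gives $f_{S\cup S'}\le f_S+f_{S'}$.

For (c), let $\omega'$ extend $\omega$ by one step. Then $(S^+)_{\omega'}=(S_\omega)^+$, and this set is thin. The induction hypothesis gives $f_{S^+}\ge\Lambda_{m-1}f_S^+$. The support of $f_S^+$ consists of the endpoints of the last walks in $S^+$, so it lies in $W_m$ consecutive integers. Lemma 2 now gives (c). ∎

### D. Proof of Theorem 2

*Step 1: the errors.* Given numbers $\zeta_1,\dots,\zeta_{m+1}$, put $\zeta_0=0$ and

$$p_{h_i}=\frac{\zeta_i-\zeta_{i-1}}{\rho_{i-1}}-\frac{\zeta_{i+1}-\zeta_i}{\rho_i}, \tag{8}$$

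omitting the last term for $i=m+1$. Set $p_j=0$ outside $\mathcal H$. By (2), $(\mathbf R\mathbf p)_{h_i}=\zeta_i$, and every other entry of $\mathbf R\mathbf p$ is a convex combination of $\zeta_0,\dots,\zeta_{m+1}$. Hence $\|\mathbf R\mathbf p\|_\infty=\max_i|\zeta_i|$.

To a tuple of walks $(z_1,\dots,z_m)$ we associate the run with

$$\zeta_i(t)=(1-\sigma)z_i(t)+\sum_{s<t}\eta(s),\qquad i=1,\dots,m+1,$$

where $z_{m+1}\equiv0$. Let $d=h_{m+1}$, so that $\delta_d(t)=\eta(t)$, and choose $\eta(t)$ to round $v_d$ as in (4). Since (8) is linear, $\|\boldsymbol\delta(t)\|_\infty\le1$.

By (1), both $\eta(t)$ and $v_d(t+1)$ are determined by the walks up to time $t$. They do not depend on the next step of the walks. Each sample of $v_d$ takes at most $N=1+\gamma/\sigma$ values.

*Step 2: tuples with the same $v_d$ form a thin set.* Take two tuples of length $t$ with the same $v_d$ on $[0,t]$ and the same walks $i+1,\dots,m$. By (8), their injections at $h_j$ agree for $j\ge i+2$, and

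$$p_{h_{i+1}}-p'_{h_{i+1}}=-(1-\sigma)(z_i-z_i')/\rho_i .$$

By Lemma 1 with $k=h_{i+1}$, the voltages at $\mathrm{pa}(h_{i+1})$ differ by $(1-\sigma)\theta_i(z_i-z_i')$. Both lie in $[-\gamma,\gamma]$. Thinness therefore holds with

$$W_i=\Big\lfloor\frac{2\gamma}{(1-\sigma)\theta_i}\Big\rfloor+1\le\frac{2\gamma+1}{(1-\sigma)\theta_i}.$$

*Step 3: iteration.* Let $S_0$ contain the single tuple of length zero. Suppose $S_t$ is a nonempty set of tuples sharing $v_d$ on $[0,t]$. Split it into at most $N$ parts according to $v_d(t+1)$. By Lemma 3(b), some part $S$ has $\Psi_m(S)\ge\Psi_m(S_t)/N$.

Put $S_{t+1}=S^+$. By Step 1, its members share $v_d$ on $[0,t+1]$. By Step 2, it is thin. Lemma 3(c) gives

$$\Psi_m(S_{t+1})\ge\frac{\Lambda_m}{N}\,\Psi_m(S_t).$$

Since $1\le\Psi_m(S_t)\le4^m$ for all $t$, we must have $\Lambda_m\le N$. Taking logarithms,

$$\log_2\Big(1+\frac\gamma\sigma\Big)\ge\sum_{i=1}^m\frac4{W_i}\ge\frac{4(1-\sigma)\ell}{2\gamma+1},$$

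which is (5). ∎

## IV. Design of Signaling Controllers

The lower bound suggests that each step should carry almost $\log_2\gamma$ bits, and that each bus should send one bit every $\gamma/2$ steps. This section builds such a controller from a probe and a correction.

### A. Control law

Let $\mathbf g_j=\mathbf X\mathbf e_j/X_{jj}$. Bus $j$ can create this voltage pattern on its own, and its entries $g_{j,i}$ lie in $[0,1]$.

A schedule of period $\tau$ polls a group $\mathcal G(t)$ of buses at time $t$, with $\mathcal G(-1)=\emptyset$. Each bus is polled once per period and then chooses a sign $s_j$. Given amplitudes $c_j$, correction patterns $\mathbf f_j$ and a step size $\beta$, define

$$\mathbf P(t)=\sum_{j\in\mathcal G(t)}s_jc_j\mathbf g_j,\qquad \mathbf C(t)=\beta\sum_{j\in\mathcal G(t)}s_j\mathbf f_j .$$

Let $\mathbf w(t)=\mathbf v(t)-\mathbf P(t-1)$ be the voltage without the probe. The control law is

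$$s_j=\operatorname{sgn}w_j(t)\ \ \big(j\in\mathcal G(t)\big),\qquad \mathbf u(t)=\underbrace{\mathbf X^{-1}\big(\mathbf P(t-1)-\mathbf P(t)\big)}_{\text{probe}}+\underbrace{\mathbf X^{-1}\mathbf C(t-1)}_{\text{correction}}. \tag{9}$$

Substituting into (1) gives

$$\mathbf v(t+1)-\mathbf v(t)=\mathbf P(t)-\mathbf P(t-1)-\mathbf C(t-1)+\boldsymbol\delta(t), \tag{10}$$

$$\mathbf w(t+1)=\mathbf w(t)-\mathbf C(t-1)+\boldsymbol\delta(t). \tag{11}$$

The probe term of $u_i$ involves only $s_i$. The correction term involves the signs of neighbors, which bus $i$ must decode from its own voltage.

### B. Line feeders

Fix an integer $b\ge1$ and a number $\kappa\ge2$. Let $K=\lceil n/b\rceil$, and let $\mathcal G_k$ contain the buses $j$ with $(k-1)b<j\le kb$. The schedule polls $\mathcal G_1,\dots,\mathcal G_K,\emptyset$ cyclically, so $\tau=K+1$. For $j\in\mathcal G_k$, set $c_j=2\kappa\,2^{kb-j}$.

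Call a bus $j\ge2$ *weak* if $X_{j-1,j-1}<X_{jj}/\kappa$. Its parent may be unable to hear it. If $j$ is not weak, let $\mathbf f_j=\mathbf e_j$. If $j$ is weak, let $\mathbf f_j$ be $\mathbf g_j$ with the entries after $j$ set to zero. In that case

$$\mathbf X^{-1}\mathbf f_j=\frac{\mathbf e_j}{X_{jj}}-\frac{\mathbf e_{j+1}-\mathbf e_j}{x_{j+1}},$$

with the last term omitted for $j=n$. In both cases, $\mathbf X^{-1}\mathbf f_j$ is supported on buses $i$ with $g_{j,i}\ge1/\kappa$.

Corrections at weak buses disturb upstream voltages. Their total weight at any bus is at most

$$\lambda=\max_i\sum_{j>i,\ j\text{ weak}}\frac{X_{ii}}{X_{jj}}\le\frac1{\kappa-1},$$

because the $k$-th weak bus $j$ after $i$ has $X_{jj}>\kappa^kX_{ii}$.

**Theorem 3.** *On a line feeder, suppose $\lambda<1$ and set $\beta=\tau/(1-\lambda)$. For errors with $\|\boldsymbol\delta(t)\|_\infty\le1$, the law (9) is implemented by a local controller, and its gain satisfies*

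$$\gamma\le\frac{2(\lceil n/b\rceil+1)}{1-\lambda}+\kappa\,2^{b+1}. \tag{12}$$

For large $n$, take $\kappa=\log_2n$ and $b=\lfloor\log_2n-3\log_2\log_2n\rfloor$. Then $\lambda=O(1/\log n)$, and the last term of (12) is at most $2n/(\log_2n)^2$. Together with part (a), this proves Theorem 1(b). The proof of Theorem 3 uses successive decoding, as for a multiple-access channel [18].

*Proof.* We first establish locality. We claim that at time $t$, bus $i$ knows $s_j$ for every $j\in\mathcal G(t-1)$ with $g_{j,i}\ge1/\kappa$. This is vacuous at $t=0$. Assume it holds at time $t$.

On a line, $g_{j,i}=\min\{1,X_{ii}/X_{jj}\}$ is nonincreasing in $j$. Every member of $\mathcal G(t-1)$ precedes every member of $\mathcal G(t)$. Hence a bus $i\in\mathcal G(t)$ knows $P_i(t-1)$ and can compute $s_i$. By the support property of $\mathbf X^{-1}\mathbf f_j$, every bus can compute $u_i(t)$.

Now take any $i$ and any $j\in\mathcal G(t)$ with $g_{j,i}\ge1/\kappa$. By monotonicity, bus $i$ knows all signs of $\mathcal G(t-1)$. At time $t+1$ it therefore obtains $P_i(t)+\delta_i(t)$ from (10). It decodes the signs of the buses $l\le j$ in $\mathcal G(t)$ in increasing order. After subtracting the terms already decoded, it is left with

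$$s_lc_lg_{l,i}+\sum_{l'\in\mathcal G(t),\ l'>l}s_{l'}c_{l'}g_{l',i}+\delta_i(t).$$

Within a group, $c_l-\sum_{l'>l}c_{l'}\ge2\kappa$. The first term thus exceeds the rest in magnitude by at least $2\kappa g_{l,i}-1\ge1$. The expression has sign $s_l$, which proves the claim at $t+1$.

We next bound the voltages. In any $\tau$ consecutive steps, each bus is corrected at most once. By (11), the errors and the corrections of other buses change $w_i$ by at most $\tau+\lambda\beta=\beta$ during such a stretch. In particular, $|w_i|\le\beta$ up to the first poll of bus $i$.

Suppose $i$ is polled at time $t$ and $|w_i(t)|\le2\beta$. Then $|w_i(t)-\beta s_i|\le\beta$. Its own correction takes effect at time $t+2$, so $|w_i(t+k)|\le2\beta$ for $2\le k\le\tau$. This includes its next poll. Also $C_i(t-1)=0$, so $|w_i(t+1)|\le2\beta+1$.

By induction, $\|\mathbf w(t)\|_\infty\le2\beta+1$ for all $t$. Adding $\|\mathbf P\|_\infty\le2\kappa(2^b-1)$ gives (12). ∎

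### C. Branched feeders

On a tree, different receivers hear the probes in different orders of strength. Randomly chosen amplitudes serve all of them at once.

**Lemma 4.** *Let $\kappa\ge1$ satisfy $X_{jj}\le\kappa X_{ii}$ whenever $i=\mathrm{pa}(j)\ne0$. For any set $\mathcal G$ of at most $b$ buses, there are amplitudes $0\le c_l\le\bar c:=3\kappa b(b+1)3^b$ such that*

$$\Big|\sum_{l\in\mathcal G}\xi_lc_lg_{l,i}\Big|>1$$

*for every $j\in\mathcal G$, every bus $i\neq 0$ adjacent to $j$, and every $\boldsymbol\xi\in\{-1,0,1\}^{\mathcal G}$ with $\xi_j\ne0$.*

*Proof.* Draw the $c_l$ independently and uniformly from $[0,\bar c]$. Since $g_{j,i}\ge1/\kappa$, each inequality fails with probability at most $2\kappa/\bar c$.

All children $i$ of $j$ whose subtrees avoid $\mathcal G$ have the same vector $(g_{l,i})_{l\in\mathcal G}$. Bus $j$ has at most $b-1$ other children and one parent. There are thus at most $b(b+1)3^b$ distinct inequalities, and the probability that any fails is at most $2/3$. ∎

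*Proof of Theorem 1(c).* Let $b=\lceil\frac14\log_3n\rceil$ and $\kappa=\sqrt n$. Partition the buses into $\lceil n/b\rceil$ groups of size at most $b$, and follow each group by an empty one in the schedule. Use the amplitudes of Lemma 4, $\mathbf f_j=\mathbf e_j$, and $\beta=\tau=2\lceil n/b\rceil$.

When a nonempty group is polled, $\mathbf w(t)=\mathbf v(t)$, and bus $i$ observes the increment $P_i(t)+\delta_i(t)$. Two sign patterns that differ at a neighbor of $i$ give values of $P_i(t)$ more than $2$ apart. The pattern nearest to the observation therefore has the correct signs at all neighbors. So (9) is local.

The voltage argument of Theorem 3 applies with $\lambda=0$ and gives

$$\gamma\le2\tau+1+b\bar c=O(n/\log n)+O(n^{3/4}\log^3n).\qquad∎$$

### D. Random prediction errors

A limit of the same order holds in mean square for errors that do not react to the controller. Let the $\boldsymbol\delta(t)$ be independent $\mathcal N(\mathbf 0,\mathbf I)$ vectors. Define $J=\sup_{t,i}\mathbb E\,v_i(t)^2$, and let $J^*$ be its infimum over measurable local controllers.

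**Theorem 4.** *On every line feeder, $J^*=\Omega(n/\log n)$. On uniform line feeders, $J^*=\Theta(n/\log n)$.*

*Proof.* For the lower bound, fix a controller with $J<\infty$ and a horizon $T$. Let $d_i(t)=\sum_{s<t}\delta_i(s)$. Consider the trajectories $z_i=d_i-d_n$ for $i<n$, and $y=v_n$, on $[1,T]$. We write $\mathsf h$ for differential entropy and use the Gaussian maximum-entropy bound [18].

The average of the entries of $\boldsymbol\delta(t)$ has variance $1/n$. It is independent of the pair consisting of $\mathbf z$ and all earlier errors. It enters $y(t+1)$ additively, and the rest of $y(t+1)$ is determined by that pair. Hence $\mathsf h(y\mid\mathbf z)\ge\frac T2\ln(2\pi e/n)$, and

$$I(\mathbf z;y)\le\tfrac T2\ln(nJ).$$

By the sweep in Lemma 1 with $k=i+1$, the difference $z_i(T)-v_i(T)$ is a measurable function of $y$ and $z_{>i}=(z_{i+1},\dots,z_{n-1})$. Thus $\mathsf h(z_i(T)\mid y,z_{>i})\le\frac12\ln(2\pi eJ)$. Independence of the $d_i$ gives $\mathsf h(z_i(T)\mid z_{>i})\ge\frac12\ln(2\pi eT)$. By the chain rule,

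$$I(\mathbf z;y)\ge\sum_{i<n}I\big(z_i(T);y\mid z_{>i}\big)\ge\tfrac{n-1}2\ln(T/J).$$

Taking $T=\lceil eJ\rceil$ yields $n-1\le\lceil eJ\rceil\ln(nJ)$, so $J=\Omega(n/\log n)$.

For the upper bound, scale the reactances to one. Use the controller of Section IV-C with $\kappa=2$. Multiply its amplitudes by $\ln n$ and set $\beta=2\sqrt\tau$. The probes then have size $O(n^{1/4}\log^4n)=o(\beta)$.

A bus decodes correctly unless its error in the polling step exceeds $\ln n$ in magnitude. A wrong decoding changes its injection by at most $4\beta$, and hence each voltage by at most $4\beta n$. It does not affect later decoding, since increments in polling steps contain only the probe and the error.

Fix $i$ and cut the time axis at its polls. For the $k$-th interval, let $N_k$ count the pairs $(j,t)$ with $|\delta_j(t)|>\ln n$, and let

$$Z_k=\Big|\sum_t\delta_i(t)\Big|+4\beta nN_k,$$

with the sum taken over that interval. The $Z_k$ are independent. We have $N_k\le n\tau$ and $\Pr(N_k>0)\le2n\tau e^{-(\ln n)^2/2}$. For large $n$, it follows that $\mathbb EZ_k\le\beta/2$ and $\mathbb EZ_k^8=O(\beta^8)$.

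Let $A_k=(|w_i|-2\beta)_+$ at the start of interval $k$. The sign correction gives $A_{k+1}\le(A_k+Z_k-\beta)_+$, with $A_0=0$. Therefore $A_k\le\max_{1\le l\le k}(U_l-l\beta/2)_+$ for $k\ge1$, where $U_l$ is the centered sum of $Z_{k-l},\dots,Z_{k-1}$. Expanding the eighth power gives $\mathbb EU_l^8=O(l^4\beta^8)$. Since $(U-a)_+^2\le U^8/a^6$ for $a>0$,

$$\mathbb EA_k^2\le\sum_{l=1}^k\frac{\mathbb EU_l^8}{(l\beta/2)^6}=O(\beta^2).$$

Between the start of an interval and any fixed time in it, $w_i$ changes by $O(\beta)$ in root mean square, by the same estimates. Hence $J=O(\beta^2)=O(n/\log n)$. ∎

## V. Case Study

This section evaluates the bounds on specific networks. All numbers come from the formulas above.

### A. Comparison with linear incremental control

Consider the base controller $u_i=k_iv_i$ of [1] on a uniform line with unit reactances and $n\ge2$. Finite gain requires $\mathbf I-\mathbf X\mathbf K$ to be Schur stable, where $\mathbf K=\operatorname{diag}(k_i)$. This means $\mathbf 0\prec\mathbf K\prec2\mathbf X^{-1}$.

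Test this inequality on the vector with entries $\min(i,m)/m$, where $m=\lceil n/2\rceil$. It gives $\sum_{i\ge m}k_i<2/m$, so some $k_i<8/n^2$. A constant error produces the steady state $v_i=(\mathbf X^{-1}\boldsymbol\delta)_i/k_i$, and every row of $\mathbf X^{-1}$ has absolute sum at least $2$. Every tuning therefore has gain above $n^2/4$. This exceeds the optimum by a factor $\Omega(n\log n)$.

For $n=1000$, the bounds are as follows.

| Controller | Gain | Source |
|---|---|---|
| Two-way neighbor communication | $1$ | Section II-C |
| Any local or reporting controller | $\ge167$ | (5) with $\sigma=0.1$ |
| Signaling controller (9) | $\le530$ | (12) with $\kappa=2$, $b=5$, $\lambda=0$ |
| Linear incremental control, any tuning | $>250{,}000$ | argument above |

### B. Branched networks

The IEEE 33-bus feeder [16] has depth $17$. Inequality (5) with $\ell=16$ and $\sigma=0.16$ gives $\gamma^*\ge4.8$.

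A shallow network can also have a large gain. Let bus $1$ be the parent of buses $2,\dots,n$, with $x_1=1$ and $x_j=10^{-j}$. Take a local controller with gain $\gamma$, and let $T=\lceil4\gamma\rceil$. For signs $s_2,\dots,s_n$, apply $\delta_1=\eta$ and $\delta_j=s_j/2+\eta$, where $|\eta|\le1/2$ rounds $v_1$ to an integer. Then $v_j(t)=v_1(t)+x_jq_j(t)+ts_j/2$.

Suppose two distinct sign patterns give the same $v_1$ on $[0,T]$. Bus $1$ and the leaves with equal signs act identically in both runs. At each other leaf, $x_j|q_j(T)-q_j'(T)|\in[T/2,3T/2]$. The largest such $j$ dominates, so the total injections differ by at least $10^jT/3$. But $v_1(T)=\sum_lq_l(T)+\sum_{t<T}\eta(t)$ allows them to differ by at most $T$, a contradiction.

Hence $2^{n-1}\le(1+2\gamma)^T$, and $\gamma=\Omega(n/\log n)$. The order in Theorem 1(c) is thus attained even at depth two, when reactances vary widely.

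## VI. Conclusion

On linearized line feeders, the best local controller amplifies unmetered prediction errors by $(2+o(1))\,n/\log_2n$, whatever the impedances. The cause is that the errors along the feeder must all be encoded in one scalar voltage. Adaptation, nonlinear feedback and one-way reporting toward the substation cannot remove this limit, while two-way communication between neighbors does.

The results concern errors bounded in voltage units, and smaller gains may be possible for errors known to be spatially smooth. We have not determined the optimal gain on branched feeders with comparable line impedances, where it lies between the orders $D/\log D$ and $n/\log n$. Matching controllers with reactive power limits or unknown reactances, and the extension to nonlinear power flow, also remain open.

## References

[1] W. Cui, Y. Xie, S. Low, A. Wierman, and B. Zhang, "Leveraging predictions in power system voltage control: An adaptive approach," arXiv:2509.09937, 2025.

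[2] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," in *IEEE Conf. Decision and Control*, 2013.

[3] H. Zhu and H. J. Liu, "Fast local voltage control under limited reactive power: Optimality and stability analysis," *IEEE Trans. Power Syst.*, vol. 31, no. 5, 2016.

[4] R. Cheng, N. Shi, S. Maharjan, and Z. Wang, "Automatic self-adaptive local voltage control under limited reactive power," *IEEE Trans. Smart Grid*, vol. 14, no. 4, 2023.

[5] Y. Dong and W. Cui, "Decentralized gain learning for voltage control via local trajectory convolution," arXiv:2609.30602, 2026.

[6] G. Qu, N. Li, and M. Dahleh, "Real-time decentralized and robust voltage control in distribution networks," arXiv:1606.08101, 2016.

[7] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

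[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[9] A. Farnam and A. Sarlette, "Toward a comprehensive impossibility result for string stability," *IEEE Trans. Autom. Control*, 2020.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[11] S. Y. Park and A. Sahai, "An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics," arXiv:1308.5044, 2013.

[12] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[13] M. Angjelichinoski et al., "Power talk: How to modulate data over a DC micro grid bus using power electronics," in *IEEE GLOBECOM*, 2015.

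[14] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, 2007.

[15] M. S. Tomar, M. Rungger, and M. Zamani, "Invariance feedback entropy of uncertain control systems," *IEEE Trans. Autom. Control*, 2021.

[16] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Del.*, vol. 4, no. 2, 1989.

[17] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," *IEEE Trans. Power Syst.*, vol. 35, no. 1, 2020.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
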